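# On the Number of Oracle Calls for the General Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** resource allocation, polymatroid, saturation capacity, query complexity, randomized algorithm.

## Abstract

The scaling algorithm of Hochbaum, as corrected by Moriguchi and Shioura, allocates $B$ units to $n$ activities with $\mathrm O(n\log(B/n))$ queries to the constraints. Each query is a feasibility check or a saturation capacity at a feasible vector. A saturation capacity can carry about $\log B$ bits, and we ask whether this information can be used to reduce the number of queries. We give a randomized algorithm that always finds an optimal solution of a feasible instance, for any separable concave objective and any integer submodular constraints. In expectation it uses $\mathrm O(n\log n)$ saturation capacities and $\mathrm O(n\log n\,(\log n+\log\log B))$ feasibility checks. These bounds count constraint queries only; the remaining work is polynomial. With feasibility checks alone, $(n-1)\log_2(B/n)$ queries are necessary.

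## 1 Introduction

We consider the general resource allocation problem

$$
\text{(GAP)}\quad\left|\begin{array}{ll}
\text{Maximize}&\sum_{j=1}^n f_j(x_j)\\
\text{subject to}&x(N)=B,\quad x(X)\le r(X)\ \ (X\subseteq N),\\
&x\ge 0,\quad x\in\mathbb Z^n.
\end{array}\right.
$$

Here $N=\{1,\dots,n\}$, each $f_j:\mathbb Z\to\mathbb R$ is concave, $r:2^N\to\mathbb Z$ is submodular, and $x(X)=\sum_{j\in X}x_j$. A nonzero lower bound $l$ can be removed by translation, which replaces $B$ with $B-l(N)$. We assume that (GAP) has a solution, that $n\ge2$, and that $B\ge4$.

A vector $x\in\mathbb Z^n_+$ is *feasible* if $x(N)\le B$ and $x(X)\le r(X)$ for all $X$. The feasible vectors are the integer points of a polymatroid (see Fujishige (1991)). We may therefore assume that $r$ is nondecreasing, $r(\emptyset)=0$, and $r(N)=B$. Let $\chi_X$ be the characteristic vector of $X$, and put $\chi_j=\chi_{\{j\}}$. The *saturation capacity* of a feasible vector $x$ is

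$$
\widehat c(x,j)=\max\{\alpha\mid x+\alpha\chi_j\text{ is feasible}\}=\min\{r(X)-x(X)\mid j\in X\subseteq N\}.\tag{1.1}
$$

Hochbaum (1994) proposed a scaling algorithm for (GAP) based on feasibility checks. Moriguchi and Shioura (2004) found an error in it and repaired it with saturation capacities. We adopt their access to the constraints. A *query* either checks the feasibility of an integer vector or returns the number $\widehat c(x,j)$ for a feasible $x$.

The corrected algorithm makes $\mathrm O(n\log(B/n))$ queries. The other standard method is the decomposition algorithm of Fujishige (1980) and Groenevelt (1991); see Schoot Uiterkamp et al. (2020) for an overview. It solves $\mathrm O(n)$ subproblems, each of which takes $\mathrm O(n)$ queries. To our knowledge, the best bound available so far is thus $\mathrm O(n\min\{n,\log(B/n)\})$.

The scaling algorithm obtains each saturation capacity exactly, but gains only about one bit of accuracy per variable in each phase. This suggests a question. *Can the operation that was introduced to repair the algorithm also be used to avoid the factor $\log(B/n)$ in the number of queries, without making that number quadratic in $n$?*

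We answer the question affirmatively with a randomized algorithm. It always returns an optimal solution, and its expected number of queries is

$$\mathrm O(n\log n\,(\log n+\log\log B)).$$

Only $\mathrm O(n\log n)$ of them, in expectation, are saturation capacities. For $B=2^n$, for instance, both earlier bounds are quadratic, while ours is $\mathrm O(n\log^2n)$.

This is a result on query complexity. The other operations take polynomial time, but more than in the scaling algorithm. The restriction of (1.1) to feasible vectors also matters. If submodular function minimization is available at arbitrary vectors, the decomposition algorithm needs only $\mathrm O(n)$ minimizations.

We use several known ideas. An unknown parameter is located by feasibility tests, as in Megiddo (1979), and violated constraints supply discrete Newton steps. We look for the first violation in a random order, as in Seidel (1991), and count records in that order, as in Cohen (1997). The main new step is to charge the Newton steps to records among the exchange capacities of the unknown optimal solution.

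## 2 The Greedy Trajectory and Violated Constraints

Put $\Delta_j(k)=f_j(k+1)-f_j(k)$. List the $T=n(B+1)$ pairs $(j,k)$ with $j\in N$ and $0\le k\le B$ in nonincreasing order of $\Delta_j(k)$, breaking ties lexicographically. For a *time* $t\in\{0,\dots,T\}$, let $u^t_j$ be the number of pairs of variable $j$ among the first $t$ pairs. The list is never written down. Any $u^t$ can be computed in polynomial time by selection from sorted columns (Frederickson and Johnson (1982)), where we take evaluations and comparisons of the $\Delta_j$ to have unit cost.

Let $x^0=0$. If the $t$-th pair belongs to variable $j$, let $x^t=x^{t-1}+\chi_j$ when this vector is feasible, and $x^t=x^{t-1}$ otherwise. This is the greedy procedure with unit increments. Its output $x^*=x^T$ is an optimal solution of (GAP) (Federgruen and Groenevelt (1986)). Define

$$g(X)=r(X)-x^*(X).$$

This function is nonnegative and submodular, so that

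$$g(X\cap Y)\le g(X)+g(Y).\tag{2.1}$$

Let $S^t$ be the largest set with $x^t(S^t)=r(S^t)$. No variable in $S^t$ increases after time $t$, and no variable outside $S^t$ has been refused an increment up to time $t$. Hence

$$g(S^t)=0,\qquad x^*_j\le u^t_j\ \ (j\in S^t),\qquad x^t_j=u^t_j\ \ (j\notin S^t).\tag{2.2}$$

For $y\in\mathbb Z^n_+$, put $h_y(X)=r(X)-y(X)$, and let $A(y)$ be the smallest minimizer of $h_y$. If $y$ is infeasible, $A(y)$ gives a most violated constraint. The first lemma below also underlies the decomposition algorithm. The second is a quantitative form of the monotonicity theorem of Topkis (1978).

**Lemma 2.1.** *If $0\le y\le u^t$, then $A(y)\subseteq S^t$.*

*Proof.* Write $A=A(y)$ and $S=S^t$. By submodularity and (2.2),

$$r(A)-r(A\cap S)\ge r(A\cup S)-r(S)\ge x^t(A\setminus S)\ge y(A\setminus S).$$

Thus $A\cap S$ also minimizes $h_y$. □

**Lemma 2.2.** *Let $0\le y'\le y$, $A=A(y)$, and $A'=A(y')$. Then $A'\subseteq A$, and*

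$$(y-y')(A'\setminus X)\le h_y(X)-h_y(A)\qquad(X\subseteq N).$$

*Proof.* Since $A'$ is the smallest minimizer of $h_{y'}$, we have $r(A')-r(A'\cap X)\le y'(A'\setminus X)$, strictly unless $A'\subseteq X$. Therefore

$$
\begin{aligned}
h_y(A)\le h_y(A'\cup X)&\le h_y(X)+r(A')-r(A'\cap X)-y(A'\setminus X)\\
&\le h_y(X)-(y-y')(A'\setminus X).
\end{aligned}
$$

For $X=A$ the last inequality cannot be strict, and so $A'\subseteq A$. □

## 3 A Randomized Search Algorithm

The algorithm follows the trajectory $x^0,x^1,\dots$ and searches for the next time at which a new variable is refused. It searches only in a small set $\mathcal T$ of times, called *marks*. Put $M=4n^2$, and let the *grid* consist of $0$ and the integers $\pm\lfloor(1+1/M)^i\rfloor$ for $i\ge0$. The following procedure takes a set $K\subseteq N$ and an integer $\beta$ with $|\beta|\le T$.

**Procedure mark$(K,\beta)$**

Put $\varphi(t)=u^t(K)-\beta$. Add $t-1$ and $t$ to $\mathcal T$ whenever $\varphi(t-1)\ne\varphi(t)$ and at least one of these two values lies in the grid. □

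The function $\varphi$ is nondecreasing. Hence the procedure adds $\mathrm O(M\log T)$ marks, which can be found by binary search without any query.

**Lemma 3.1.** *Suppose that mark$(K,\beta)$ has been executed. If $a,b$ are consecutive marks with $b\ge a+2$, then*

$$M\,(u^b-u^a)(K)\le|u^t(K)-\beta|\qquad(a\le t\le b).$$

*Proof.* We may assume $\varphi(a)<\varphi(b)$. The increments of $\varphi$ are $0$ or $1$. If $[\varphi(a),\varphi(b)]$ contained a grid value, two adjacent times in $[a,b]$ would be marks, which is impossible. So this interval lies strictly between two consecutive grid values. For some $i$, its elements then have the same sign and have absolute values between $(1+1/M)^i$ and $(1+1/M)^{i+1}$. The claim follows. □

The algorithm maintains a mark $a$, the vector $x=x^a$, and a set $E$ of *active* variables. An active variable $j$ satisfies $x_j=u^a_j$. For an inactive variable $j$, the vector $x+\chi_j$ is infeasible, and hence $x_j=x^*_j$. For $t\ge a$ define

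$$z^t_j=u^t_j\ \ (j\in E),\qquad z^t_j=x_j\ \ (j\notin E).$$

The vector $z^t$ is nondecreasing in $t$, and it equals $x^t$ whenever it is feasible. Moreover, $z^a$ is feasible, and $z^T$ is infeasible if $E\neq\emptyset$.

An execution of Steps 3–5 below is called a *round*, with *interval* $[a,b]$ and *pivot* $p$. Its *parent* is the latest earlier round, if any, that has the same pivot and whose interval contains $[a,b]$.

**Algorithm SEARCH**

**Step 0:** Renumber the variables uniformly at random, leaving the order of the list of pairs unchanged. Put $x=0$, $a=0$, $E=N$, and $\mathcal T=\{0,T\}$.

**Step 1:** If $E=\emptyset$, output $x$ and stop. Otherwise, find by binary search consecutive marks $a^\circ<b$, with $a^\circ\ge a$, such that $z^{a^\circ}$ is feasible and $z^b$ is not. Set $x\leftarrow z^{a^\circ}$ and $a\leftarrow a^\circ$.

**Step 2:** If $b=a+1$, remove the variable of the $b$-th pair from $E$ and go to Step 1.

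**Step 3:** Put $w=z^b-z^a$. Find by binary search the least $p$ such that $y=(z^b_1,\dots,z^b_p,0,\dots,0)$ is infeasible. Put $\bar y=y-y_p\chi_p$, $\gamma=\widehat c(\bar y,p)$, and $v=y_p-\gamma$. Write $A=A(y)$ and $W=\{j\in A\mid w_j>0\}$. (These two sets are not computed.)

**Step 4:** If the round has no parent, put $K=\emptyset$. Otherwise, let $K_0,q_0$ be the values of $K,q$ in the parent. Put $K=K_0\cap W$, and add $q_0$ to $K$ if $q_0$ is defined and $K_0\cup\{q_0\}\subseteq W$. In either case, if $K\ne W$, find $q\in W\setminus K$ with the largest $w_q$.

**Step 5:** Call mark$(\{j\},u^b_j)$ for every $j\in N$, and call mark$(K,\,y(K)-v)$. Go to Step 1. □

Steps 1 and 2 preserve the stated properties of $x$ and $E$. Hence the output, if there is one, is $x^*$.

Consider one round. Since $\bar y$ is feasible, every set violated by $y$ contains $p$. By (1.1) and the monotonicity of $r$,

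$$h_y(A)=-v<0,\qquad p\in A\subseteq\{1,\dots,p\}.\tag{3.1}$$

Thus one saturation capacity gives the largest violation of $y$. The last call in Step 5 places marks around the time at which this violation would vanish if only the variables in $K$ were moved back.

Lemma 2.1 and (2.2) give

$$A\subseteq S^b,\qquad z^a_j\le x^*_j\le z^b_j\quad(j\in S^b).\tag{3.2}$$

In particular $0\le y_j-x^*_j\le w_j$ for $j\in A$, and

$$0\le g(A)=(y-x^*)(A)-v<w(W).\tag{3.3}$$

Hence $W\ne\emptyset$.

We next implement Step 4 by feasibility checks. Call $j\in W$ *fragile* if some set $X$ with $j\notin X$ satisfies $h_y(X)\le h_y(A)+n$.

**Lemma 3.2.** *For $Z\subseteq\{j<p\mid w_j>0\}$, put $\delta(Z)=\widehat c(\bar y-\chi_Z,p)-\gamma$.*

(i) *$\delta(Z)=0$ if and only if $Z\cap W=\emptyset$.*

(ii) *If $\delta(Z)=|Z|$, then $Z\subseteq W$. The converse holds if $Z$ contains no fragile variable.*

(iii) *Each of the conditions $\delta(Z)=0$ and $\delta(Z)=|Z|$ can be tested by one feasibility check.*

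*Proof.* The vector $\bar y-\chi_Z$ is nonnegative and hence feasible. By (1.1) and (3.1),

$$\delta(Z)=\min\{h_y(X)-h_y(A)+|X\cap Z|\ :\ p\in X\subseteq N\}.$$

Thus $0\le\delta(Z)\le|A\cap Z|=|W\cap Z|$, which gives the first part of (ii). Every minimizer of $h_y$ contains $A$, and (i) follows. If $Z\subseteq W$ contains no fragile variable, every $X\not\supseteq Z$ gives a value larger than $n$, so that $\delta(Z)=|Z|$. Finally, for $k\ge0$ we have $\delta(Z)\ge k$ if and only if $\bar y-\chi_Z+(\gamma+k)\chi_p$ is feasible. □

Whether a variable belongs to $W$ is known without a query unless it lies in $\{j<p\mid w_j>0\}$. For any other single variable, such as $q_0$, one check suffices. To find $q$, or to learn that $K=W$, sort the variables outside $K$ by nonincreasing $w_j$ and search for the shortest initial segment meeting $W$. By (i), this takes $\mathrm O(\log n)$ checks. To compute $K_0\cap W$, apply the following procedure to $\{j\in K_0\mid j<p,\ w_j>0\}$.

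**Procedure classify$(Z)$**

If $\delta(Z)=0$, return $\emptyset$. If $\delta(Z)=|Z|$, return $Z$. Otherwise, split $Z$ into two halves, classify both, and return the union. □

A singleton is never split, and the procedure returns $Z\cap W$ by Lemma 3.2.

We can now state the main result. Let $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 3.3.** *For every feasible instance of* (GAP) *with $n\ge2$ and $B\ge4$, Algorithm SEARCH outputs an optimal solution. In expectation over Step 0, it computes at most $3n(2H_n+1)$ saturation capacities, all at feasible integer vectors, and makes*

$$\mathrm O(n\log n\,(\log n+\log\log B))$$

*feasibility checks. The number of other operations, including evaluations of the $f_j$, is polynomial in $n$ and $\log B$.*

## 4 Analysis of the Algorithm

The arguments of this section apply to any finite initial part of a run, so they will also prove termination. When two rounds $\rho$ and $\rho'$ are compared, $\rho'$ is the later one and its data carry primes. We have $a'\ge a$, and $b$ is a mark. Hence either $[a',b']\subseteq[a,b]$ or $a'\ge b$.

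**Lemma 4.1.** *If $j\in W\cap W'$, then $[a',b']\subseteq[a,b]$ and $Mw'_j\le y_j-y'_j$.*

*Proof.* The variable $j$ is active in both rounds, and $\rho$ has called mark$(\{j\},u^b_j)$. Suppose $a'\ge b$. Then $u^b_j\le u^{a'}_j\le x^*_j\le u^b_j$ by (3.2). Lemma 3.1 with $t=a'$ gives $w'_j=0$, a contradiction. So the intervals are nested, and Lemma 3.1 with $t=b'$ gives $Mw'_j\le u^b_j-u^{b'}_j=y_j-y'_j$. □

The parent relation makes the rounds with pivot $p$ into a forest $\mathcal F_p$. By the dichotomy above and induction along parents, $\rho$ is an ancestor of $\rho'$ in $\mathcal F_p$ exactly when $[a',b']\subseteq[a,b]$. In that case $w'\le w$. We also have $y'\le y$, because a variable that became inactive between the two rounds has the value $x^{a'}_j\le u^b_j$. Lemma 2.2 now gives

$$A'\subseteq A,\qquad W'\subseteq W.\tag{4.1}$$

If neither of two rounds in $\mathcal F_p$ is an ancestor of the other, their sets $W$ are disjoint by Lemma 4.1. Therefore the rounds of $\mathcal F_p$ whose set $W$ contains a given variable $j$, if there are any, form a path starting at a root. We call it the *path of $j$*.

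Say that $j$ is *exposed* in a round if

$$j\in W\quad\text{and}\quad g(A)\le 3n\,w_j.$$

Let $Q_p$ be the set of variables exposed in at least one round with pivot $p$. We shall bound the work in $\mathcal F_p$ in terms of $|Q_p|$, and then use the random order to bound $\sum_p|Q_p|$.

**Lemma 4.2.** (i) *In every round, a variable of $W$ with the largest $w_j$ is exposed.*

(ii) *If $\rho$ has a child $\rho'$ with $K\subseteq W'$, then $K\ne W$ and $q$ is exposed in $\rho$.*

*Proof.* Part (i) follows from (3.3).

For (ii), put $\omega=w(W\setminus K)$. We have $h_y(A)\le h_y(A')$ and $K\subseteq A'\subseteq A$. Hence

$$g(A)\le g(A')+(y-x^*)(A\setminus A')\le g(A')+\omega.$$

By (3.3), (4.1), and $w'\le w$, we also have $g(A')<w'(W')\le w'(K)+\omega$. Thus

$$g(A)<w'(K)+2\omega.\tag{4.2}$$

Round $\rho$ has called mark$(K,\beta)$, where, by (3.3),

$$\beta=y(K)-v=x^*(K)+g(A)-(y-x^*)(A\setminus K).$$

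Since $K\subseteq W'$, (3.2) gives $u^{a'}(K)\le x^*(K)\le u^{b'}(K)$. So $u^t(K)=x^*(K)$ for some $t\in[a',b']$. Applying Lemma 3.1 at this time and using (4.2), we obtain

$$Mw'(K)\le\bigl|g(A)-(y-x^*)(A\setminus K)\bigr|\le\max\{g(A),\omega\}\le w'(K)+2\omega.$$

As $M\ge3$, it follows that $w'(K)\le\omega$. Then (4.2) gives $0\le g(A)<3\omega$. Therefore $\omega>0$, the variable $q$ is defined, and $g(A)<3n\,w_q$. □

A variable enters a set $K$ in Step 4 only in the situation of Lemma 4.2 (ii). Hence $K\subseteq Q_p$ in every round of $\mathcal F_p$.

**Lemma 4.3.** *The forest $\mathcal F_p$ has at most $3|Q_p|$ rounds.*

*Proof.* By Lemma 4.2 (i), each leaf is the end of the path of a variable in $Q_p$. So there are at most $|Q_p|$ leaves, and at most $|Q_p|$ rounds with two or more children.

Let $\rho$ have exactly one child $\rho'$. If $K\not\subseteq W'$, then $\rho$ is the end of the path of a variable in $K\subseteq Q_p$. Otherwise $q\in Q_p$ by Lemma 4.2 (ii). In this case either the path of $q$ ends at $\rho$, or $q$ enters $K'$. Once $q$ has entered, it stays in the set $K$ along the rest of its path, so it enters at most once in $\mathcal F_p$.

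Every round with at most one child is thus assigned to the end of the path, or to the entry, of a variable in $Q_p$. There are at most $2|Q_p|$ such rounds. □

**Lemma 4.4.** *Procedure classify makes $\mathrm O(|Q_p|\log n)$ feasibility checks in all rounds of $\mathcal F_p$ together.*

*Proof.* We first note that a variable can be fragile only at the end of its path. Suppose that $j$ is fragile in $\rho$ and that $j\in W'$ for a child $\rho'$. Lemma 2.2 gives $y_j-y'_j\le n$, whereas Lemma 4.1 gives $y_j-y'_j\ge M$. This is a contradiction.

Suppose that classify starts from a set of size at most $s$, and that at most $k$ variables are singled out, where $1\le k\le s$. At depth $i$ of the recursion, at most $\min\{2^i,k\}$ sets contain one of these variables. The total number of such sets is therefore

$$\mathrm O(k\log(2s/k)).\tag{4.3}$$

For a round $\rho$, put $s_\rho=|W\cap Q_p|$. In a child $\rho'$ of $\rho$, classify starts from a subset of $W\cap Q_p$. Call $\rho'$ *light* if $s_{\rho'}\le s_\rho/2$, and *heavy* otherwise. Each round has at most one heavy child. By Lemma 4.3, it suffices to count the sets that are split.

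In a light child, each split set meets $W'\cap Q_p$. There is no such set if $s_{\rho'}=0$. Otherwise (4.3) bounds their number by $\mathrm O(s_{\rho'}\log(s_\rho/s_{\rho'}))$. Charge $\log(s_\rho/s_{\rho'})$ to each variable of $W'\cap Q_p$. The charges along the path of one variable add up to at most $\log n$. Hence these bounds sum to $\mathrm O(|Q_p|\log n)$ over all light children.

In a heavy child $\rho'$, Lemma 3.2 (ii) shows that each split set contains a variable of $W\cap Q_p$ that is outside $W'$ or fragile in $\rho'$. Such a variable is of one of two kinds.

- It belongs to the set $W$ of a light sibling of $\rho'$. By (4.3), the sets containing such variables are covered by a second copy of the bounds for the light children.
- Its path ends at $\rho$ or at $\rho'$. This occurs at most twice for each variable, and accounts for $\mathrm O(\log n)$ sets each time.

The total is again $\mathrm O(|Q_p|\log n)$. □

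The next lemma is the only place where randomness is used.

**Lemma 4.5.** *The expected value of $\sum_p|Q_p|$ is at most $n(2H_n+1)$.*

*Proof.* Fix a variable $j$. Consider the exchange capacities of $x^*$,

$$d(i)=\min\{g(X)\mid j\in X,\ i\notin X\}\quad(i\ne j),\qquad d(j)=+\infty.$$

Call $i$ a *record* if $d(i)>d(k)$ for all $k>i$. The value attached to each variable does not depend on the renumbering, because the list of pairs, and hence $x^*$, was fixed beforehand. So position $i$ is a record with probability at most $1/(n-i+1)$. The number $R$ of records has expectation at most $H_n$.

We claim that *if $j$ is exposed in $\rho$ and in a later round $\rho'$, then there is a record $i$ with $p\le i\le p'$.*

Put $\mu=\max\{d(k)\mid k\ge p\}$, and let $i\ge p$ be the largest index attaining this maximum. Then $i$ is a record. For every $k>p'$, the set $A'$ contains $j$ and not $k$, so that

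$$d(k)\le g(A')\le3n\,w'_j.$$

To prove $i\le p'$, it therefore suffices to show $\mu>3n\,w'_j$.

This is clear if $j=p$, so let $j<p$. For each $k\ge p$, take a set attaining $d(k)$. Let $X$ be the intersection of these sets and $S^b$. By (2.1) and (2.2),

$$j\in X\subseteq S^b\cap\{1,\dots,p-1\},\qquad g(X)\le n\mu.$$

The vector $\bar y$ is feasible, and $\bar y\ge x^*$ on $X$ by (3.2). Hence

$$y_j-x^*_j\le(\bar y-x^*)(X)\le g(X)\le n\mu.$$

Since $j\in A'$, we have $y'_j\ge x^*_j$. Lemma 4.1 now gives $4n^2w'_j\le y_j-y'_j\le n\mu$. As $w'_j>0$, we obtain $\mu>3n\,w'_j$, and the claim is proved.

By the claim, the pivots of the rounds in which $j$ is exposed form a nondecreasing sequence. If its distinct values are $p_1<\dots<p_m$, each interval $[p_k,p_{k+1}]$ contains a record. A record lies in at most two of these intervals, so $m\le2R+1$. Thus $j$ belongs to at most $2H_n+1$ of the sets $Q_p$ in expectation. Summing over the variables proves the lemma. □

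*Proof of Theorem 3.3.* By Lemma 4.3 there are at most $3\sum_p|Q_p|\le3n^2$ rounds. Step 2 removes a variable at most $n$ times. Hence the algorithm terminates, and its output is $x^*$.

Each round computes one saturation capacity. By Lemma 4.5, the expected number of rounds is at most $3n(2H_n+1)$.

Each round adds $\mathrm O(nM\log T)$ marks, so that $|\mathcal T|=\mathrm O(n^5\log(nB))$ throughout. One execution of Step 1 therefore makes $\mathrm O(\log n+\log\log B)$ checks. Apart from classify, Steps 3 and 4 make $\mathrm O(\log n)$ checks per round. By Lemmas 4.4 and 4.5, classify makes $\mathrm O(n\log^2n)$ checks in expectation. Adding these gives the stated bound. The remaining work is polynomial, since there are polynomially many rounds and marks. □

We close by comparing Theorem 3.3 with lower bounds obtained by counting.

**Example 4.6.** For $s\in\mathbb Z^n_+$ with $s(N)=B$, let $r(X)=s(X)$. Whatever the objective is, $s$ is the only solution of (GAP). The number of such instances is

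$$\binom{B+n-1}{n-1}\ge(B/n)^{n-1}.$$

An algorithm that is always correct must distinguish all of them, for every outcome of its random choices. With feasibility checks alone, it therefore makes at least $(n-1)\log_2(B/n)$ queries on average over these instances. A saturation capacity has at most $B+1$ possible values. With both kinds of queries, the average is thus at least $(n-1)\log(B/n)/\log(B+1)$, which is $\Omega(n)$ for $B\ge n^2$. □

Thus $\mathrm O(n\log n)$ saturation capacities reduce the dependence of the number of feasibility checks on $B$ from logarithmic to at most doubly logarithmic. For $n^2\le B\le2^{n^{\mathrm O(1)}}$, the expected number of queries made by SEARCH is within a factor $\mathrm O(\log^2n)$ of the best possible. We do not know whether the term $\log\log B$ can be removed, or whether a deterministic algorithm can achieve a comparable bound.
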